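# A center theorem for the projection method, with an application to bilevel pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a monotone variational inequality, the averages of the projected gradient iterates converge weakly to a solution. We show that this fails for pseudomonotone operators, and that it holds again when averages are replaced by centers of enclosing balls. Let the operator be pseudomonotone and continuous on a real Hilbert space, and let the step lengths be square summable but not summable. If a solution exists, then the asymptotic center of the iterates is a solution, and it is the weak limit of centers computed from finitely many iterates. No Lipschitz continuity, weak continuity or paramonotonicity is needed, and a class of set-valued operators is also covered. We deduce a strongly convergent regularized projection method for bilevel variational inequalities with such a lower level and a strongly monotone Lipschitz upper level. Each step uses one projection and one value of each operator. The regularization weights depend on the current iterate, and an example in $\mathbb R^3$ shows that they cannot be replaced by weights in $[0,1)$ fixed in advance.

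**MSC:** 65K15; 47J20; 47H25

**Keywords:** bilevel variational inequalities; pseudomonotonicity; projected gradient method; asymptotic center; nonlinear ergodic theorem

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. We write $\Pr_C$ for the projection onto $C$, $B(x,r)$ for a closed ball, and $\to$, $\rightharpoonup$ for strong and weak convergence. For a possibly set-valued operator $G$, let $\operatorname{Sol}(G,C)$ be the set of points $y^*$ solving the problem

$$\text{find } y^*\in C \text{ and } \gamma^*\in G(y^*) \text{ such that } \langle \gamma^*,y-y^*\rangle\ge0,\quad \forall y\in C. \tag{VI}$$

Given $F:C\to\mathcal H$, the *bilevel variational inequality* is the problem

$$\text{find } x^*\in \operatorname{Sol}(G,C) \text{ such that } \langle F(x^*),x-x^*\rangle\ge0,\quad \forall x\in \operatorname{Sol}(G,C). \tag{BVI}$$

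The choice $F(x)=x$ selects the minimum-norm solution of (VI). Gradient operators give bilevel minimization problems.

Anh, Kim and Muu [1] treated (BVI) in $\mathbb R^n$, for a pseudomonotone Lipschitz $G$, by two nested extragradient loops. Anh, Long and Anh [2] set out to solve pseudomonotone bilevel problems directly, by projected gradient steps. They studied the following scheme, which is of the hybrid steepest descent type [3]:

$$y^k=\Pr\nolimits_C\big(x^k-\lambda_kG(x^k)\big),\qquad x^{k+1}=y^k-\mu\alpha_kF(y^k), \tag{1.1}$$

with constant $\lambda_k$. Their convergence theorem, however, requires $G$ to be inverse strongly monotone. This leaves a basic question: *can plain projected gradient steps solve a problem that is only pseudomonotone?*

The question already arises for one level, that is, for the iteration

$$x^{k+1}=\Pr\nolimits_C(x^k-\omega_k\gamma^k),\quad \gamma^k\in G(x^k),\quad \omega_k>0,\quad \sum_k\omega_k=\infty,\quad \sum_k\omega_k^2\|\gamma^k\|^2<\infty. \tag{1.2}$$

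The iterates may circle forever. For monotone $G$ there are two classical remedies. Bruck [4] proved that the weighted averages converge weakly to a solution, a counterpart of Baillon's ergodic theorem [5]. Bakushinskii and Polyak [6] obtained strong convergence by adding a vanishing regularization term. Both proofs add up monotonicity inequalities. Pseudomonotonicity [7] gives only signs, so these arguments do not apply.

The results we know for such direct methods assume, when they do not average or regularize, an extra property that excludes rotation. Examples are strong pseudomonotonicity [8] and conditions of paramonotone type [9, 10]. General pseudomonotone problems are handled by other iterations. These use an extragradient step [11, 12], an extrapolation under a local Lipschitz condition [13], or an inner search [14]. The Hilbert space results in [11, 12], the second of which concerns (BVI), also assume sequential weak continuity. The recent diagonal method of [15] has a monotone lower level.

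We work with the following assumptions.

- (A₁) $G$ is pseudomonotone, with nonempty values, on a convex set $X\supset C$ whose interior meets $C$.
- (A₂) $G$ has convex values and is locally bounded on $X$. If $x^n\to x$ in $X$ and $G(x^n)\ni\gamma^n\rightharpoonup\gamma$, then $\gamma\in G(x)$.
- (A₃) $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous on $C$, with $0<\beta\le L$.
- (A₄) $\operatorname{Sol}(G,C)\ne\emptyset$.

One may take $X=\mathcal H$, as in [2], or any open convex set containing $C$, or $X=C$ if $C$ has interior points. Every continuous single-valued operator satisfies (A₂).

Our aim is to answer the question at both levels.

1. Under (A₁), (A₂) and (A₄), the asymptotic center of the sequence (1.2) solves (VI). For normalized steps whose lengths are square summable but not summable, it is the weak limit of centers of finitely many iterates (Theorem 3.1 and Corollary 3.2). These centers are computed without further values of $G$. For Lipschitz $G$ and bounded $C$ there is a dimension-free error bound (Theorem 3.3).
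2. Under (A₁)–(A₄), a regularized projected gradient method converges strongly to the solution of (BVI) (Theorem 3.4). It regularizes mainly at the moments when the iterate is farthest from an anchor point.
3. Neither classical remedy survives. For one analytic pseudomonotone operator on $\mathbb R^3$, Bruck's averages miss the solution. For the same operator, (1.1) with $\mu=1$ fails from almost every starting point, whatever sequences $\lambda_k\ge0$ and $\alpha_k\in[0,1)$ are prescribed (Theorem 3.6).

The asymptotic center was introduced by Edelstein [16] to construct fixed points of nonexpansive mappings. It is taken here over the whole space, so its definition does not involve the unknown solution set. Displacing a test point along a normalized direction is a device from quasiconvex minimization [17], and a related displacement appears in [11]. The new ingredients are Lemma 2.5, its combination with centers in Lemma 2.6, and the choice of weights in Algorithm 2.10.

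Section 2 contains the lemmas and the two algorithms. Section 3 contains the convergence theorems and the examples that delimit them.

## 2 Preliminaries

**Definition 2.1** The operator $G$ is *pseudomonotone* on $X$ if, for all $x,y\in X$, $\gamma\in G(x)$ and $\gamma'\in G(y)$,

$$\langle\gamma,y-x\rangle\ge0\ \Longrightarrow\ \langle\gamma',y-x\rangle\ge0 .$$

Let $\hat G(x)$ consist of the vectors $\gamma/\|\gamma\|$ with $\gamma\in G(x)$, where $0/\|0\|:=0$. Then $\hat G$ is pseudomonotone whenever $G$ is.

For $\varepsilon>0$, a point $v$ is *$\varepsilon$-attracting on a set $W$* if $B(v,\varepsilon)\subset X$ and

$$\langle g,y-v\rangle>\varepsilon,\qquad\forall y\in W\cap X,\ \forall g\in\hat G(y).$$

This property persists when $\varepsilon$ or $W$ is made smaller.

**Definition 2.2** The *asymptotic center* of a bounded sequence $(x^k)$ is the unique minimizer over $\mathcal H$ of $y\mapsto\limsup_k\|x^k-y\|^2$.

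Given points $x^m,\dots,x^n$, times $t_m<\dots<t_n$ and a *slope* $\sigma>0$, their *center* is the unique minimizer $c$ over $\mathcal H$ of

$$\Phi(y):=\max_{m\le k\le n}\big\{\|y-x^k\|^2+\sigma t_k\big\}.$$

An index is *active at $y$* if it attains this maximum. We write $M(y)$ for the convex hull of the points whose indices are active at $y$.

Slope zero would give the center of the smallest enclosing ball. A small positive slope discards the oldest points.

**Property 2.3**

(a) The center is the unique point with $c\in M(c)$.

(b) For every $v\in\mathcal H$ and $s\in(0,\frac12]$ there are points $a,b$ such that

$$a\in M(b),\qquad b=(1-s)a+sv,\qquad \|b-c\|\le s\|v-c\|,\qquad\|a-c\|\le2s\|v-c\|.$$

*Proof* We have $\partial\Phi(y)=2(y-M(y))$, which gives (a).

Let $b$ minimize $(1-s)\Phi+s\|\cdot-v\|^2$. The optimality condition is $b=(1-s)a+sv$ for some $a\in M(b)$. The function $\Phi-\|\cdot\|^2$ is convex with subdifferential $-2M$, so $\langle a-c,b-c\rangle\le0$. Taking the inner product of

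$$b-c=(1-s)(a-c)+s(v-c)$$

with $b-c$, and then with $a-c$, gives the two estimates. □

The next lemma is a form of Minty's lemma.

**Lemma 2.4** *Assume* (A₁) *and* (A₂).

(a) *If $a\in C\setminus\operatorname{Sol}(G,C)$, then some $v\in C$ is $\varepsilon$-attracting on $B(a,\varepsilon)$ for some $\varepsilon>0$.*

(b) *A point $p\in C$ lies in $\operatorname{Sol}(G,C)$ if and only if $\langle\gamma,y-p\rangle\ge0$ for all $y\in C$ and $\gamma\in G(y)$. In particular, $\operatorname{Sol}(G,C)$ is closed and convex.*

*Proof* (a) The weakly compact convex set $G(a)$ misses the closed convex cone $\{\gamma:\langle\gamma,y-a\rangle\ge0\ \forall y\in C\}$. By separation and the bipolar theorem, some $d$ in the closed cone generated by $C-a$ satisfies $\sup_{\gamma\in G(a)}\langle\gamma,d\rangle<0$. The set $G(a)$ is bounded and $C\cap\operatorname{int}X$ is dense in $C$. Hence there is $v\in C\cap\operatorname{int}X$ with $\langle\gamma,a-v\rangle>0$ for all $\gamma\in G(a)$.

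If the assertion failed for this $v$, there would be $y^n\to a$ in $X$ and $\gamma^n\in G(y^n)$ with $\langle\gamma^n,y^n-v\rangle\le\|\gamma^n\|/n$. By (A₂), a subsequence of $(\gamma^n)$ converges weakly to some $\gamma\in G(a)$. Then $\langle\gamma,a-v\rangle\le0$, a contradiction.

(b) Necessity follows from pseudomonotonicity. If $p\in C$ is not a solution, apply (a) with $a=p$ and put $y=p+s(v-p)$ for small $s>0$. Then $\langle\gamma,y-v\rangle>0$ for $\gamma\in G(y)$, and so $\langle\gamma,y-p\rangle<0$. □

The key observation is that attraction on a small ball spreads to a bounded part of a half-space. No continuity is involved.

**Lemma 2.5** *Assume* (A₁). *Let $a\in X$, $\|a-v\|\le D$ and $s\in(0,\frac12]$, and let $v$ be $\varepsilon$-attracting on $B(a,3sD)$. Put*

$$b:=(1-s)a+sv,\qquad\delta:=s^2\varepsilon/4 .$$

*Then there is a unit vector $d$ such that $b$ is $\delta$-attracting on*

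$$W:=\{x:\ \|x-b\|\le D,\ \langle d,x-a\rangle\ge-s\varepsilon/4\}.$$

*Proof* Attraction at the point $a$ gives $\varepsilon<D$. Convexity of $X$ gives $B(b,\delta)\subset B(b,s\varepsilon)\subset X$.

Let $p:=b+\frac s2(a-b)$ and choose $d\in\hat G(p)$. Since $p\in B(a,sD)$, we have $\langle d,p-v\rangle>\varepsilon$, so $d$ is a unit vector. Moreover $p-v=(1-s+\frac{s^2}2)(a-v)$. Therefore

$$\langle d,a-b\rangle=s\langle d,a-v\rangle>s\varepsilon,\qquad b=(1-\theta)p+\theta v\quad\text{for some }\theta\in[s^2/2,1). \tag{2.1}$$

Suppose that $x\in W\cap X$ and $g\in\hat G(x)$ satisfy $\langle g,x-b\rangle\le\delta$. Consider

$$y:=(1-s)b+sx+\delta g .$$

This point lies in $X$, because $b+\frac{\delta}{1-s}g\in B(b,s\varepsilon)$. Also $\|y-a\|\le sD+sD+\delta\le3sD$. Fix $h\in\hat G(y)$. We establish three inequalities for $h$.

First, $\langle g,y-x\rangle=-(1-s)\langle g,x-b\rangle+\delta\|g\|^2\ge0$, whether $g$ is zero or a unit vector. Pseudomonotonicity gives $\langle h,y-x\rangle\ge0$.

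Second, $y-p=s(x-a)+\frac s2(a-b)+\delta g$. By (2.1),

$$\langle d,y-p\rangle\ge-\frac{s^2\varepsilon}4+\frac{s^2\varepsilon}2-\delta=0 .$$

Pseudomonotonicity gives $\langle h,y-p\rangle\ge0$.

Third, $\langle h,y-v\rangle>\varepsilon$ by hypothesis.

Now take the inner product of $h$ with the identity

$$\delta g=s(y-x)+(1-s)(1-\theta)(y-p)+(1-s)\theta(y-v).$$

We obtain $\delta\ge\langle h,\delta g\rangle>(1-s)\theta\varepsilon\ge s^2\varepsilon/4=\delta$, which is impossible. □

The next two lemmas concern perturbed projection sequences in $C$:

$$x^{k+1}=\Pr\nolimits_C\big(x^k-\lambda_k(g^k+e^k)\big),\qquad g^k\in\hat G(x^k),\qquad\lambda_k>0,\qquad t_{k+1}=t_k+\lambda_k. \tag{2.2}$$

Their centers are always formed with these times $t_k$.

**Lemma 2.6** *Assume* (A₁). *Let $x^m,\dots,x^n\in C$ satisfy* (2.2) *with $\lambda_k\le\lambda$ and $\|e^k\|\le\eta\le1$. Let $v\in C$, and let $D$ bound the diameter of $\{x^m,\dots,x^n,v\}$. Let $c$ be the center for a slope $\sigma$ with $\sigma(t_n-t_m)>D^2$, and put*

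$$\Delta:=\sigma/2+2\lambda+\eta D .$$

*For $s\in(0,\frac12]$, take $a,b$ from Property* 2.3(b). *Then:*

(a) *every index active at $b$ has the form $k+1$, where $k\ge m$ and $\langle g^k,x^k-b\rangle\le\Delta$;*

(b) *$v$ is not $(4\Delta/s^2)$-attracting on $B(c,5sD)$.*

*Proof* The points $a,b,c$ lie in the convex hull of $\{x^m,\dots,x^n,v\}$, and hence in $C$.

(a) The index $m$ is not active at $b$, since $\|b-x^m\|^2+\sigma t_m<\sigma t_n$. If $k+1$ is active, then nonexpansiveness of $\Pr_C$ gives

$$-\sigma\lambda_k\le\|x^{k+1}-b\|^2-\|x^k-b\|^2\le-2\lambda_k\langle g^k,x^k-b\rangle+2\lambda_k\eta D+4\lambda_k^2 .$$

Division by $2\lambda_k$ proves (a).

(b) Suppose otherwise, and put $\varepsilon=4\Delta/s^2$. Since $\|a-c\|\le2sD$, Lemma 2.5 applies with $\delta=\Delta$ and supplies a unit vector $d$. Because $a\in M(b)$, some index $k+1$ active at $b$ satisfies $\langle d,x^{k+1}-a\rangle\ge0$. Then

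$$\langle d,x^k-a\rangle\ge-2\lambda\ge-\Delta/s=-s\varepsilon/4 .$$

Thus $x^k$ lies in the set $W$ of Lemma 2.5, and $\langle g^k,x^k-b\rangle>\Delta$. This contradicts (a). □

**Lemma 2.7** *Assume* (A₁) *and* (A₂). *Let $(x^k)\subset C$ be bounded and satisfy* (2.2) *with $\lambda_k\to0$ and $e^k\to0$. Let $c^i$ be the center of $x^{m_i},\dots,x^{n_i}$ with slope $\sigma_i$, where*

$$m_i\to\infty,\qquad\sigma_i\to0,\qquad\sigma_i(t_{n_i}-t_{m_i})\to\infty .$$

*Then every weak cluster point of $(c^i)$ belongs to $\operatorname{Sol}(G,C)$.*

*Proof* Suppose that, along a subsequence, $c^i\rightharpoonup a\in C\setminus\operatorname{Sol}(G,C)$. Take $v$ and $\varepsilon$ from Lemma 2.4(a). Put

$$D_0:=1+\|a-v\|+\sup_i\|c^i-a\|,$$

and choose $s\in(0,\frac12]$ with $3sD_0\le\varepsilon$. Lemma 2.5 gives $b\in C$, $\delta>0$ and a set $W$ on which $b$ is $\delta$-attracting. Let $r:=\min\{1,s\varepsilon/8\}$. Since $\langle d,c^i-a\rangle\to0$, we have $B(c^i,r)\subset W$ for large $i$.

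Let $D$ bound the diameter of $\{x^k:k\ge0\}\cup\{b\}$, and fix $s'\in(0,\frac12]$ with $5s'D\le r$. Apply Lemma 2.6(b) to the points $x^{m_i},\dots,x^{n_i}$, with $b$ in the role of $v$. The corresponding numbers $\Delta_i$ tend to zero. Hence $b$ is not $\delta$-attracting on $B(c^i,r)$ for large $i$, a contradiction. □

**Lemma 2.8** (see [18]) *Let $a_i,\delta_i,K\ge0$ and $\gamma_i\in[0,1]$ satisfy $\sum\gamma_i=\infty$, $\sum\delta_i<\infty$ and*

$$a_{i+1}\le(1-\gamma_i)a_i+\gamma_iK+\delta_i .$$

*Then $\limsup a_i\le K$.*

This follows from the usual case $K=0$, applied to $\max\{a_i-K,0\}$.

We can now state the algorithms. The first is the ordinary projection method with normalized steps. Only its output is new.

**Algorithm 2.9** (Projection method with centers, for (VI))

*Step 0.* Take $x^0\in C$, $t_0=0$ and positive numbers $\lambda_k\to0$ with $\sum\lambda_k=\infty$.

*Step 1.* For $k=0,1,\dots$, pick $g^k\in\hat G(x^k)$ and set

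$$x^{k+1}=\Pr\nolimits_C(x^k-\lambda_kg^k),\qquad t_{k+1}=t_k+\lambda_k .$$

*Output* after $n\ge1$ steps:

$$c^n:=\operatorname*{argmin}_{y\in\mathcal H}\ \max_{0\le k\le n}\Big\{\|y-x^k\|^2+\frac{t_k}{\sqrt{t_n}}\Big\}.$$

Computing $c^n$ is a convex quadratic program in the stored iterates. The second algorithm computes no centers and stores no past iterates.

**Algorithm 2.10** (Projection method for (BVI))

*Step 0.* Take $x^0\in C$, $u^0\in\mathcal H$, $t_0\ge1$, $0<\mu<2\beta/L^2$ and positive numbers $\lambda_k$ with

$$\sum_k\lambda_k=\infty,\qquad\sum_k\lambda_k^2<\infty. \tag{2.3}$$

*Step 1.* For $k=0,1,\dots$, pick $g^k\in\hat G(x^k)$ and set

$$\begin{cases}
\alpha_k=\min\Big\{1,\ \dfrac{\lambda_k}{t_k}\exp\big(\|x^k-u^k\|\sqrt{\ln t_k}\big)\Big\},\\[2mm]
x^{k+1}=\Pr_C\big((1-\alpha_k)(x^k-\lambda_kg^k)+\alpha_ku^k\big),\\[1mm]
u^{k+1}=(1-\alpha_k)u^k+\alpha_k\big(x^k-\mu F(x^k)\big),\\[1mm]
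t_{k+1}=t_k+\lambda_k .
\end{cases}$$

Compared with (1.1), the projection comes last, so that both operators are evaluated in $C$. The operator $F$ acts through the slowly moving anchor $u^k$. The exponential factor concentrates the regularization where $\|x^k-u^k\|$ is largest.

## 3 Convergence results

We begin with the center theorem.

**Theorem 3.1** *Assume* (A₁) *and* (A₂), *and let $(x^k)$ and $(c^n)$ be generated by Algorithm* 2.9.

(a) *If $(x^k)$ is bounded, then $(c^n)$ is bounded and all its weak cluster points belong to $\operatorname{Sol}(G,C)$.*

(b) *If* (A₄) *holds and $\sum\lambda_k^2<\infty$, then $(x^k)$ is bounded, its asymptotic center $\bar x$ belongs to $\operatorname{Sol}(G,C)$, and $c^n\rightharpoonup\bar x$.*

*Proof* (a) Let $D$ be the diameter of $\{x^k\}$, put $\sigma_n=t_n^{-1/2}$, and let $m_n$ be the largest index with $t_{m_n}\le t_n/2$. Then $m_n\to\infty$, and

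$$\sigma_n(t_n-t_k)\ge\sqrt{t_n}/2\qquad\text{for }k\le m_n .$$

The point $c^n$ lies in the convex hull of the iterates. So no index $k\le m_n$ is active at $c^n$ once $\sqrt{t_n}>2D^2$. By Property 2.3(a), $c^n$ is then also the center of $x^{m_n},\dots,x^n$, and

$$c^n\in\operatorname{conv}\{x^{m_n},\dots,x^n\}. \tag{3.1}$$

Lemma 2.7 now gives (a).

(b) For $p\in\operatorname{Sol}(G,C)$, Lemma 2.4(b) gives $\langle g^k,x^k-p\rangle\ge0$. Hence

$$\|x^{k+1}-p\|^2\le\|x^k-\lambda_kg^k-p\|^2\le\|x^k-p\|^2+\lambda_k^2. \tag{3.2}$$

Thus $(x^k)$ is bounded and $\|x^k-p\|$ converges.

Let $p$ be a weak cluster point of $(c^n)$. It is a solution by (a). By (3.1), it lies in the closed convex hull of every tail of $(x^k)$. Consequently $\limsup_k\langle x^k-p,p-y\rangle\ge0$ for every $y\in\mathcal H$, and so

$$\limsup_k\|x^k-y\|^2\ge\lim_k\|x^k-p\|^2+\|p-y\|^2 .$$

Therefore $p=\bar x$. The bounded sequence $(c^n)$ has only this weak cluster point, so it converges weakly to $\bar x$. □

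Normalization is not needed for the statement about the asymptotic center.

**Corollary 3.2** *Assume* (A₁) *and* (A₂), *and let $(x^k)\subset C$ satisfy* (1.2). *Then* (VI) *has a solution if and only if $(x^k)$ is bounded. In that case the asymptotic center of $(x^k)$ is a solution.*

*Proof* Put $\lambda_k=\omega_k\|\gamma^k\|$. If $\sum\lambda_k=\infty$, delete the steps with $\lambda_k=0$ and apply Theorem 3.1. Otherwise $(x^k)$ converges strongly to some $x\in C$, which is its asymptotic center. Since $\sum\omega_k=\infty$, we have $\liminf\|\gamma^k\|=0$, and (A₂) gives $0\in G(x)$. □

In $\mathbb R^n$, this corollary needs hypotheses on $G$ only on $C$, even if $C$ has no interior points. Indeed, one may replace the space by the affine hull of $C$, and $G$ by its component parallel to that hull. Neither the iterates nor the solutions change.

The argument also gives an estimate after finitely many steps.

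**Theorem 3.3** *Let $G:\mathcal H\to\mathcal H$ be pseudomonotone and $K$-Lipschitz continuous. Suppose that $\operatorname{diam}C\le D$, where $D>0$, and that $\|G\|\le M_0$ on $C$. Starting in $C$, perform $n\ge16$ steps of* (2.2) *with $e^k=0$ and $\lambda_k=D/\sqrt n$. Then the center $c$ of $x^0,\dots,x^n$ with slope $2D/\sqrt n$ satisfies*

$$\sup_{v\in C}\langle G(c),c-v\rangle\le\frac{7D(KD+M_0)}{n^{1/4}} .$$

*Proof* Put $R=KD+M_0$ and $s=n^{-1/4}$, and fix $v\in C$. Lemma 2.6 applies with $\Delta=3D/\sqrt n\le D$.

Let $k+1$ be active at $b$, and put $y=b+\Delta g^k$. Lemma 2.6(a) gives $\langle g^k,y-x^k\rangle\ge0$, so $\langle G(y),x^k-y\rangle\le0$. We have

$$\|y-b\|\le\Delta,\qquad\|x^k-y\|\le2D,\qquad\|x^{k+1}-x^k\|\le\Delta .$$

It follows that $\langle G(b),x^{k+1}-b\rangle\le2\Delta R$. Taking a convex combination gives $\langle G(b),a-b\rangle\le2\Delta R$. Finally, $b-v=\frac{1-s}s(a-b)$ and $\|b-c\|\le sD$, so

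$$\langle G(c),c-v\rangle\le\langle G(b),b-v\rangle+sDR\le\frac{2\Delta R}s+sDR=7DR\,n^{-1/4}. \qquad\square$$

This is slower than the order $n^{-1/2}$ attained by the best extragradient iterate [19], and we do not claim that it is optimal. Its interest is that it comes from the unmodified projection sequence.

We turn to the bilevel problem.

**Theorem 3.4** *Assume* (A₁)–(A₄). *Then* (BVI) *has a unique solution $x^*$, and the sequence $(x^k)$ of Algorithm* 2.10 *converges strongly to $x^*$.*

*Proof* Put $T=I-\mu F$ and $\nu=\mu(2\beta-\mu L^2)/2\in(0,\frac12]$. By (A₃),

$$\|Tx-Ty\|^2\le(1-2\nu)\|x-y\|^2,\qquad x,y\in C .$$

The set $\operatorname{Sol}(G,C)$ is nonempty, closed and convex. The solutions of (BVI) are the fixed points of the contraction $\Pr_{\operatorname{Sol}(G,C)}T$, so there is exactly one, $x^*$. Set $u^*=Tx^*$ and

$$y^k=x^k-\lambda_kg^k,\qquad\rho_k=\|x^k-u^k\|,\qquad A_k=\|x^k-x^*\|^2,\qquad U_k=\|u^k-u^*\|^2,$$

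$$V_k=(1-\nu)A_k+U_k,\qquad Q_k=\|u^k-x^*\|^2-U_k,\qquad E_k=Q_k-(1-\alpha_k)\|y^k-u^k\|^2 .$$

*Step 1: the basic inequality and boundedness.* As in (3.2), $\|y^k-x^*\|^2\le A_k+\lambda_k^2$. The identity for the squared norm of a convex combination gives

$$A_{k+1}\le(1-\alpha_k)A_k+\alpha_k(U_k+E_k)+\lambda_k^2,\qquad U_{k+1}\le(1-\alpha_k)U_k+\alpha_k(1-2\nu)A_k .$$

With $E_k^+=\max\{E_k,0\}$, these combine to

$$V_{k+1}\le(1-\nu\alpha_k)V_k+\alpha_kE_k^++\lambda_k^2. \tag{3.3}$$

Moreover,

$$E_k\le Q_k=2\langle u^k-u^*,u^*-x^*\rangle+\|u^*-x^*\|^2\le\tfrac\nu2V_k+K_0,$$

where $K_0=(1+2/\nu)\|u^*-x^*\|^2$. By induction,

$$V_k\le\max\{V_0,2K_0/\nu\}+\sum_{j<k}\lambda_j^2 .$$

Thus $(x^k)$, $(u^k)$ and $(\rho_k)$ are bounded.

It follows that $\alpha_k/\lambda_k\to0$. Hence (2.2) holds with $e^k=(\alpha_k/\lambda_k)(y^k-u^k)\to0$. We also have

$$E_k=Q_k-\rho_k^2+o(1),\qquad|\rho_{k+1}-\rho_k|\le2\lambda_k\ \text{ for large }k. \tag{3.4}$$

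Finally, $\sum\alpha_k=\infty$, because $\alpha_k\ge\min\{1,\lambda_k/t_k\}$ and $\sum\lambda_k/t_k\ge\int_{t_0}^\infty dt/t$.

*Step 2: every long block contains a favorable iterate.* Fix $\varepsilon>0$. We claim that there is $\ell\ge1$ with the following property. Every finite block $I\subset[\ell,\infty)$ of consecutive indices with $\sum_{k\in I}\lambda_k\ge\ell$ contains an index $j$ such that

$$\langle F(x^*),x^j-x^*\rangle\ge-\varepsilon. \tag{3.5}$$

Otherwise there are blocks $\{m_i,\dots,n_i\}$, with $m_i\to\infty$ and $t_{n_i}-t_{m_i}\to\infty$, whose iterates all lie in the half-space $\{x:\langle F(x^*),x-x^*\rangle\le-\varepsilon\}$. Their centers with slopes $(t_{n_i}-t_{m_i})^{-1/2}$ are bounded and lie in the same half-space. By Lemma 2.7, this half-space meets $\operatorname{Sol}(G,C)$. That contradicts the definition of $x^*$ and proves the claim.

Since $u^*-x^*=-\mu F(x^*)$, an index satisfying (3.5) also satisfies

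$$Q_j-\rho_j^2=2\langle u^*-x^*,x^j-x^*\rangle-\|(u^j-u^*)-(x^j-x^*)\|^2\le2\mu\varepsilon. \tag{3.6}$$

Split all sufficiently large indices into consecutive blocks $I_i=\{k_i,\dots,k_{i+1}-1\}$ with $\ell\le\sum_{k\in I_i}\lambda_k\le\ell+1$. Put

$$a_i=\sum_{k\in I_i}\alpha_k,\qquad\bar\rho_i=\max_{k\in I_i}\rho_k .$$

Then $a_i\to0$ and $\sum a_i=\infty$. In particular, the oscillation of $u^k$ on $I_i$ tends to zero, and so does that of $Q_k$. From (3.4) and (3.6) we get, uniformly in $k\in I_i$,

$$E_k^+\le2\mu\varepsilon+\bar\rho_i^{\,2}-\rho_k^2+o(1)\qquad(i\to\infty). \tag{3.7}$$

*Step 3: the weights concentrate near the maximum.* Put $q_i=\sqrt{\ln t_{k_i}}$, so that $q_i\to\infty$. Since $(\rho_k)$ and the lengths of the blocks are bounded,

$$\alpha_k=(1+o(1))\,\frac{\lambda_k}{t_{k_i}}\,e^{q_i\rho_k}\qquad\text{uniformly in }k\in I_i .$$

Fix $\zeta\in(0,1)$, and let $m\in I_i$ satisfy $\rho_m=\bar\rho_i$. For large $i$, the indices $k\in I_i$ with $|t_k-t_m|\le\zeta/2$ have total step length at least $\zeta/4$. By (3.4), they satisfy $\rho_k\ge\bar\rho_i-\zeta$. Therefore

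$$\frac1{a_i}\sum_{k\in I_i,\ \rho_k\le\bar\rho_i-2\zeta}\alpha_k\le(1+o(1))\,\frac{4(\ell+1)}{\zeta}\,e^{-q_i\zeta}\to0 .$$

As $\zeta$ is arbitrary and $(\rho_k)$ is bounded, $\sum_{k\in I_i}\alpha_k(\bar\rho_i^{\,2}-\rho_k^2)=o(a_i)$. With (3.7), this gives

$$\sum_{k\in I_i}\alpha_kE_k^+\le3\mu\varepsilon a_i\qquad\text{for large }i .$$

*Step 4: conclusion.* Iterate (3.3) over $I_i$ and use $\prod_{k\in I_i}(1-\nu\alpha_k)\le e^{-\nu a_i}$. For large $i$,

$$V_{k_{i+1}}\le\Big(1-\frac{\nu a_i}2\Big)V_{k_i}+3\mu\varepsilon a_i+\sum_{k\in I_i}\lambda_k^2 .$$

Lemma 2.8 gives $\limsup_iV_{k_i}\le6\mu\varepsilon/\nu$. By (3.3), $V_k\le V_{k_i}+o(1)$ uniformly in $k\in I_i$. Since $\varepsilon$ is arbitrary, $V_k\to0$, and hence $x^k\to x^*$. □

For $F(x)=x$, $\mu=1$ and $u^0=0$, the anchor stays at the origin. We obtain a pseudomonotone counterpart of [2, Corollary 3.2].

**Corollary 3.5** *Assume* (A₁), (A₂), (A₄) *and* (2.3). *Let $x^0\in C$, $t_k=1+\sum_{j<k}\lambda_j$, $g^k\in\hat G(x^k)$ and*

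$$x^{k+1}=\Pr\nolimits_C\big((1-\alpha_k)(x^k-\lambda_kg^k)\big),\qquad\alpha_k=\min\Big\{1,\frac{\lambda_k}{t_k}e^{\|x^k\|\sqrt{\ln t_k}}\Big\}.$$

*Then $x^k\to\Pr_{\operatorname{Sol}(G,C)}(0)$.*

It remains to show that the classical remedies fail. In $\mathbb R^3$, let

$$C=\mathbb R^2\times\{0\},\qquad A(x)=(-x_2-x_3,\ x_1,\ 1+x_1),\qquad G=\frac A{\|A\|},\qquad F(x)=x-u, \tag{3.8}$$

where $u=(3,0,0)$. The affine map $A$ has a skew-symmetric linear part, and $\|A\|^2\ge\frac12$. Hence $G$ is pseudomonotone, real analytic and Lipschitz continuous on $\mathbb R^3$. Since $\|G\|\equiv1$, normalized and unnormalized steps coincide.

**Theorem 3.6** *For the data* (3.8), $\operatorname{Sol}(G,C)=\{0\}$, *and the following statements hold.*

(a) *Let $(\lambda_k)$ be positive and satisfy* (2.3), *let $x^0\in C\setminus\{0\}$, and let $x^{k+1}=\Pr_C(x^k-\lambda_kG(x^k))$. Then the averages $\sum_{k\le n}\lambda_kx^k/\sum_{k\le n}\lambda_k$ converge to a point that is not a solution.*

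(b) *Fix any sequences $\lambda_k\ge0$ and $\alpha_k\in[0,1)$, and let $\mu=1$. Then the set of $x^0\in C$ for which both sequences in* (1.1) *converge to $0$ has planar measure zero.*

*Proof* Identify $C$ with $\mathbb R^2$, and put

$$Jz=(-z_2,z_1),\qquad w(z)=\sqrt{\|z\|^2+(1+z_1)^2}.$$

The projected gradient step is $P_\lambda(z)=z-\lambda Jz/w(z)$. For $\lambda>0$ its only fixed point is $0$, so $\operatorname{Sol}(G,C)=\{0\}$.

(a) The norms $\|x^k\|$ increase, and their squares grow by at most $\lambda_k^2$ per step. So they converge to some $R\in(0,\infty)$. Step $k$ turns the iterate clockwise through the angle $\vartheta_k=\arctan(\lambda_k/w(x^k))$. We have $\vartheta_k\to0$, $\sum\vartheta_k=\infty$ and $\lambda_k=(1+o(1))w(x^k)\vartheta_k$.

Over each full turn, the sums of $\lambda_k$ and of $\lambda_kx^k$ are therefore asymptotically Riemann sums. Thus the averages converge to

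$$\int_{\|z\|=R}z\,w(z)\,d\vartheta\Big/\int_{\|z\|=R}w(z)\,d\vartheta .$$

The first coordinate of this point is positive, because $w(z)>w(-z)$ when $z_1>0$.

(b) One step of (1.1) is $H_{\alpha_k}\circ P_{\lambda_k}$, where $H_\alpha(z)=z+\alpha(u-z)$. We show that, near $0$, neither map decreases the measure $w(z)\,dz$.

Put $\psi=\nabla w/w$. Then $\|\psi\|\le2$ and $\psi(0)=(1,0)$. Since $w$ is convex,

$$w(z+h)\ge w(z)\big(1+\langle\psi(z),h\rangle\big). \tag{3.9}$$

Choose $r\in(0,\frac1{10}]$ so small that, on $B:=B(0,r)$, we have $\langle\psi(z),u-z\rangle\ge\frac52$ and the map $z\mapsto Jz/w(z)-Jz$ is $\frac12$-Lipschitz continuous. Then every $P_\lambda$ is injective on $B$, because $\|(I-\lambda J)h\|=\sqrt{1+\lambda^2}\,\|h\|$. Every $H_\alpha$ with $\alpha<1$ is injective as well.

Suppose that $z$ and $P_\lambda z$ lie in $B$. Put $\xi=\langle\psi(z),P_\lambda z-z\rangle$ and $\kappa=\lambda^2/w(z)^2$. Then $|\xi|\le\frac12$ and $\xi^2\le\kappa/16$. A direct computation gives

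$$\det P_\lambda'(z)=1-\xi+\kappa\big(1-\langle\psi(z),z\rangle\big)\ge1-\xi+\tfrac34\kappa .$$

By (3.9),

$$\frac{w(P_\lambda z)}{w(z)}\det P'_\lambda(z)\ge1-\xi^2+\tfrac38\kappa\ge1 .$$

Suppose next that $z$ and $H_\alpha z$ lie in $B$. Then $\alpha\le\frac1{10}$, and (3.9) gives

$$\frac{w(H_\alpha z)}{w(z)}\det H'_\alpha(z)\ge\big(1+\tfrac52\alpha\big)(1-2\alpha)\ge1 .$$

Let $Z_j$ be the Borel set of values of $x^j$ for which $x^k\to0$ and $x^k,y^k\in B$ for all $k\ge j$. Suppose that $Z_j$ has positive measure. By Egorov's theorem, it contains a compact set of positive measure on which $x^k\to0$ uniformly. The weighted measures of the successive images of this set tend to zero. By the two estimates above and the change of variables formula, they are also nondecreasing. This contradiction shows that $Z_j$ is null.

Each $P_{\lambda_k}$ and $H_{\alpha_k}$ is real analytic on $\mathbb R^2$, with a Jacobian that does not vanish identically. Preimages of null sets under such maps are null. Hence the starting points with $x^j\in Z_j$ for some $j$ form a null set, which proves (b). □

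For the data (3.8), Algorithm 2.10 with $\mu=1$ and $u^0=u$ has exactly the form (1.1), and it converges from every starting point. The only difference from Theorem 3.6(b) is that $\alpha_k$ depends on $x^k$.

**Remark 3.7** The usual analysis of extragradient methods uses only the inequality $\langle G(x),x-p\rangle\ge0$ for solutions $p$. That inequality does not suffice for Theorem 3.1. On $C=\mathbb R^3$, take

$$G(x)=(-x_2,x_1,0)+\max\{0,1-x_1^2-x_2^2\}\,x .$$

The only solution is $0$, and $\langle G(x),x\rangle\ge0$ everywhere. Yet the iterates starting at $(1,0,1)$, and all their centers, remain in the plane $x_3=1$.

**Remark 3.8** For continuous $G:\mathcal H\to\mathcal H$, pseudomonotonicity is also necessary for Algorithm 2.10 to solve (BVI) for all admissible sets $C$, operators $F$, parameters and starting points. Suppose that

$$\langle G(p),q-p\rangle\ge0>\langle G(q),q-p\rangle .$$

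Take $C=[p,q]$, $F(x)=x-p$, $\mu=1$, $u^0=p$ and $x^0=q$. The unique solution of (BVI) is $p$, and $u^k\equiv p$. If $t_0$ is large, then $\alpha_k$ and $\alpha_k/\lambda_k$ are uniformly small, so that

$$\big\langle(1-\alpha_k)\lambda_kG(q)/\|G(q)\|+\alpha_k(q-p),\ q-p\big\rangle\le0\qquad\text{for all }k .$$

Hence $x^k=q$ for every $k$.
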